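# The time-averaged second moment of one-sided SPSA on nonconvex Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic gradient of one-sided simultaneous perturbation stochastic approximation (SPSA) can have second moment of order $n^2K^2$ at a kink of a $K$-Lipschitz function of $n$ variables. We ask how large this moment can be on average along the iterates. The unconstrained method is considered, with Gaussian perturbations, a constant step $\rho$ and a constant perturbation parameter $\sigma$. The objective may be nonconvex and may change at every iteration in any way fixed in advance. The computed differences may carry arbitrary errors up to $K\sigma$. With $\kappa=\sigma/(\rho K)$, the worst-case average over $N\ge\max(1,\kappa^{2/3})\,n\log 3n$ iterations is shown to equal, up to absolute constants,
$$nK^2\min\{n,\ 1+\kappa^{2/3}+\log^+(1/\kappa)\}.$$
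The power term is attained with exact function values, while our example for the logarithmic term uses errors. Consequently, for $\sigma=\rho K$, exact values and $N\ge n\log 3n$, the unmodified method has rates of order $\sqrt{n/N}$ on stochastic star-convex and weakly convex Lipschitz problems.

*Keywords:* Simultaneous perturbation; Lipschitz function; Stochastic gradient; Dimension dependence; Entropy

## 1. Introduction

SPSA methods estimate a gradient from two function values, whatever the dimension (Spall, 1992). For $K$-Lipschitz objectives, Bartkutė and Sakalauskas (2007) studied the estimators
$$g=-\frac{f(x+\sigma\xi)-f(x)}{\sigma}\cdot\frac{\partial p(\xi)}{\psi(\xi)},\qquad \xi\sim\psi, \tag{1}$$
where $p$ is a smoothing density and $\psi$ a sampling density. They are one-sided: one of the two values is taken at the iterate itself. Their analysis uses the bound
$$E\|g\|^2\le K^2A,\qquad A=\int\|y\|^2\frac{\|\partial p(y)\|^2}{\psi(y)}\,dy. \tag{2}$$
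Equality holds for $f(x)=K\|x\|$ at $x=0$. Moreover, $n=-\int y\cdot\partial p(y)\,dy\le\sqrt A$, so no choice of densities brings (2) below $n^2K^2$. For a linear function, the Gaussian estimator has second moment only $(n+2)K^2$.

The quadratic bound enters the complexity estimates for one-sided methods on convex and weakly convex problems (Nesterov and Spokoiny, 2017; Pougkakiotis and Kalogerias, 2023). The known remedies change the estimator, by adding a second perturbation (Duchi et al., 2015) or by using central differences (Shamir, 2017; Kornowski and Shamir, 2024). Less is known about where the iterates actually go. Stochastic gradient descent with a random start typically avoids points of nondifferentiability (Bianchi et al., 2022), but this does not control visits to their neighbourhoods. The extra noise caused by forward differences on quadratic functions is discussed by Song et al. (2026).

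Rate estimates use (2) only through its sum over the iterations. We therefore ask whether a Lipschitz function can *hold* the method at points where (2) is sharp. A nonconvex function can place such points throughout the space, so the iterates cannot simply leave them behind.

We determine the worst-case average up to absolute constants. It depends on $\rho$ and $\sigma$ only through their ratio. When $\sigma\asymp\rho K$, it has the order $nK^2$ of a linear function, with no assumption on the objective beyond the Lipschitz condition. This improves the bound for the classical estimator by a factor of $n$. We claim no new oracle complexity, since central differences already have second moment of order $nK^2$.

Section 2 introduces the model. The upper bound is stated in Section 3 and applied to rates of convergence in Section 4. Section 5 gives test functions that attain it. All proofs are collected in Appendix A.

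## 2. General assumptions and definitions

Let $\xi,\xi_1,\xi_2,\ldots$ be independent standard Gaussian vectors in $\Re^n$, and write $P_t\varphi(x)=E\varphi(x+\sqrt t\,\xi)$. Fix $\rho,\sigma>0$ and objective functions $f_0,f_1,\ldots$. The mean of the one-sided difference quotient is
$$D_k(x)=\frac{P_{\sigma^2}f_k(x)-f_k(x)}{\sigma}.$$
We study sequences
$$x^{k+1}=x^k-\rho g^k,\qquad g^k=q_k\xi_{k+1}, \tag{3}$$
with real random multipliers $q_k$, under the following conditions:

(A) the point $x^0$ and the functions $f_k$ are nonrandom, and every $f_k$ is $K$-Lipschitz;

(B) for some filtration $\{\Theta_k\}$, the pair $(q_k,\xi_{k+1})$ is $\Theta_{k+1}$-measurable and $\xi_{k+1}$ is independent of $\Theta_k$;

(C) $E\big((q_k-D_k(x^k))^4\mid\Theta_k\big)\le(MK)^4$ for some constant $M\ge1$.

**Example 1.** For the Gaussian operator, take
$$q_k=\frac{f_k(x^k+\sigma\xi_{k+1})-f_k(x^k)+\varepsilon_k}{\sigma},\qquad|\varepsilon_k|\le K\sigma.$$
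The error $\varepsilon_k$ may depend on the whole past and on $\xi_{k+1}$. Gaussian concentration gives (C) with $M=3$. We speak of *exact values* when all $\varepsilon_k=0$.

**Example 2.** The second operator of Bartkutė and Sakalauskas (2007) has $p(y)\propto(1-\|y\|)_+$ and samples a point $u$ uniformly from the unit ball. Write $u=\vartheta\xi/\|\xi\|$, where $\vartheta^n$ is uniform on $[0,1]$ and independent of $\xi$. With perturbation radius $\sigma\sqrt n$, the estimator (1) becomes $q\xi$, where
$$q=\frac{n+1}{\sqrt n\|\xi\|}\cdot\frac{f(x+\sigma\sqrt n\,u)-f(x)}{\sigma}.$$
For $n\ge5$, the first factor is $1+O(n^{-1/2})$ in $L^4$. The second is at most $K\sqrt n$ in absolute value. Also, $\|\sqrt n\,u-\xi\|$ is $O(1)$ in $L^4$. Comparison with Example 1 gives (C) with an absolute constant $M$.

The second moment of the stochastic gradient is governed by $D_k$.

**Lemma 1.** *Under (A)–(C), we have $D_k^2\le nK^2$ and*
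$$\tfrac n2D_k(x^k)^2-2nM^2K^2\le E(\|g^k\|^2\mid\Theta_k)\le2nD_k(x^k)^2+4nM^2K^2.$$

For a random sequence $W_k$, put $\langle W_k\rangle=\frac1N\sum_{k=0}^{N-1}EW_k$. Denote
$$\kappa=\frac{\sigma}{\rho K},\qquad\Gamma(n,\kappa)=\min\Big\{n,\ 1+\kappa^{2/3}+\log^+\frac1\kappa\Big\}.$$
The letters $c,C$ stand for positive absolute constants, which may change from line to line.

## 3. Second moment along the iterates

**Theorem 1.** *Let conditions (A)–(C) hold, and let $N\ge\max(1,\kappa^{2/3})\,n\log3n$. Then*
$$\langle\|g^k\|^2\rangle\le C_M\,nK^2\,\Gamma(n,\kappa), \tag{4}$$
*where $C_M$ depends only on $M$.*

The proof is an entropy balance. If the iterate often lies where $|D_k|$ is large, its law must be locally concentrated, and the next Gaussian step produces much entropy. The objective can remove entropy only through one number per iteration, the step length along a random line. This limits how quickly the concentration can be rebuilt.

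Three borrowed ideas are used. Entropy production is estimated by comparing the two directions of time (Föllmer, 1985; Lyons and Zheng, 1988; Naor et al., 2006). The step length is discretized by dithering (Schuchman, 1964), which here avoids a loss of $\log n$. Relative entropy is converted into distance by the inequality of Talagrand (1996). A related limit on the progress of isotropic direct search is due to Jägersküpper (2008).

**Remark 1.** Random functions $f_k$ that are independent of the perturbations are covered by conditioning. Functions chosen after seeing the iterate are not: $f_k(x)=K\|x-x^k\|$ gives second moment $n(n+2)K^2$ at every step. Projections cannot be allowed in general either. If the iterates are projected onto a subspace of dimension $\lfloor n/2\rfloor$ and $f$ is $K$ times the distance to it, then $D_k(x^k)^2\asymp nK^2$ throughout.

## 4. Study of the rate of convergence

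In this section the $f_k$ are independent copies of a random $K$-Lipschitz function with finite mean $f$, independent of the perturbations. Deterministic minimization is the case $f_k=f$. Structural assumptions are placed only on the mean.

**Theorem 2.** *Consider Example 1 with exact values, $\sigma=\rho K$ and $N\ge n\log3n$.*

*(i) Suppose that $\nabla f(y)\cdot(y-x^*)\ge w(y)$ for almost all $y\in\Re^n$, where $w$ is $K$-Lipschitz. If $\|x^0-x^*\|\le R$ and $\rho=R/(K\sqrt{nN})$, then*
$$\langle w(x^k)\rangle\le CKR\sqrt{n/N}.$$

*(ii) Suppose that $f+\frac\eta2\|\cdot\|^2$ is convex for some $\eta>0$, and that $f(x^0)-\inf f\le\Delta$. Let $\hat f(x)=\min_y\{f(y)+\eta\|y-x\|^2\}$. If $\rho=K^{-1}\sqrt{\Delta/(\eta nN)}$, then*
$$\langle\|\nabla\hat f(x^k)\|^2\rangle\le CK\sqrt{\eta\Delta n/N}.$$

Part (i) applies to star-convex functions with $w=f-f(x^*)$. It also applies with $w(y)=\mu\|y-x^*\|$ if $f-f(x^*)$ is positively homogeneous about a sharp minimum with constant $\mu$, whether or not $f$ is convex. The order $\sqrt{n/N}$ is that of the lower bound of Duchi et al. (2015) for stochastic convex problems. Part (ii) uses the stationarity measure and the descent argument of Davis and Drusvyatskiy (2019).

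With (2) in place of (4), the same arguments give only $n/\sqrt N$.

## 5. Test functions

Each of the three terms in $\Gamma$ is attained by a function that does not change with $k$.

**Theorem 3.** *Consider Example 1 with $x^0=0$, $f_k=f$ and $N\ge2$.*

*(i) For $f(x)=Kx_1$ and exact values, $\langle\|g^k\|^2\rangle=(n+2)K^2$.*

*(ii) For $f(x)=K\|x\|$ and exact values, $\langle\|g^k\|^2\rangle\ge cnK^2\min(n,\kappa^{2/3})$.*

*(iii) Let $1\le l\le n$ be an integer, $\kappa\le100^{-(l+1)}$, and*
$$f(x)=-\frac{K\sigma}{\sqrt l}\sum_{i=1}^l\cos\frac{x_i}{\sigma}.$$
*There are errors $|\varepsilon_k|\le K\sigma\sqrt\kappa$ for which $\langle\|g^k\|^2\rangle\ge nK^2(cl-18)$.*

Take the largest admissible $l$ in (iii), and use (i) if there is none or if it is below an absolute constant. Together with Theorem 1, this gives the answer to our question.

**Corollary.** *Let $N\ge\max(1,\kappa^{2/3})\,n\log3n$. In Example 1, the supremum of $\langle\|g^k\|^2\rangle$ over all $K$-Lipschitz sequences $f_k$ and all admissible errors lies between $cnK^2\Gamma(n,\kappa)$ and $CnK^2\Gamma(n,\kappa)$. For $\kappa\ge1$, the same is true with exact values.*

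Thus (2) has the right order along the trajectory once $\sigma\ge n^{3/2}\rho K$. At the other end, if $\sigma/(\rho K)$ is exponentially small in $n$, errors that are negligible for the bias of the gradient can restore the order $n^2K^2$.

## 6. Conclusions and future research

For unconstrained one-sided SPSA with Gaussian perturbations, constant gains and errors up to $K\sigma$, the worst-case long-run second moment over all Lipschitz objectives has order $nK^2\Gamma(n,\kappa)$. The choice $\sigma\asymp\rho K$ minimizes this order and needs no convexity. The upper bound also holds for the operator of Example 2.

We have not determined whether the logarithmic term can occur with exact values. Decreasing gains, and perturbation densities that are not rotation invariant, are further subjects for study.

## Appendix A

**Proof of Lemma 1.** The first bound follows from $E\|\xi\|\le\sqrt n$. Write $q_k=D+e$ with $D=D_k(x^k)$. Then $D^2/2-e^2\le q_k^2\le2D^2+2e^2$. By (C) and the Cauchy–Schwarz inequality, $E(e^2\|\xi_{k+1}\|^2\mid\Theta_k)\le M^2K^2\sqrt{n(n+2)}\le2nM^2K^2$. □

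Theorem 1 requires four more lemmas. Let $\gamma$ be the standard Gaussian measure, $h$ differential entropy, $H$ discrete entropy, $\mathrm{KL}$ relative entropy, and $\mathcal L$ the law of a random variable. Besides the chain rule and convexity of relative entropy, we use the following facts (Ledoux, 2001; Cover and Thomas, 2006; Talagrand, 1996).

(F1) If $\varphi$ is 1-Lipschitz and $Y\sim N(y,vI)$, then $\operatorname{Var}\varphi(Y)\le v$ and $E\exp\{(\varphi(Y)-E\varphi(Y))^2/(4v)\}\le\sqrt2$.

(F2) For probability measures $P,Q$, we have $\int\varphi\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^\varphi dP$ and $\mathrm{KL}(Q\|P)\le\log(1+\chi^2(Q\|P))$.

(F3) If $\mathrm{KL}(\mathcal L(\zeta)\|\gamma)=\ell$, then $\zeta$ can be coupled with $G\sim\gamma$ so that $E\|\zeta-G\|^2\le2\ell$. The coupling can be chosen measurably in the law of $\zeta$. In particular $\|E\zeta\|^2\le2\ell$, so $\mathrm{KL}(\mathcal L(\zeta+b)\|\gamma)\le2\ell+\|b\|^2$ for every fixed vector $b$.

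(F4) A nonnegative integer random variable with mean $t$ has entropy at most
$$\Lambda(t)=\log(1+t)+t\log(1+1/t).$$
The function $\Lambda$ is increasing and concave.

For a 1-Lipschitz function $\varphi$, define
$$F(y)=\frac1{30}\int_0^{15}|P_u\varphi(y)-\varphi(y)|\,du,\qquad
\omega(\varphi,s,x)=\frac1{30s}\inf_{a\in\Re}\int_2^{16}|P_{us^2}\varphi(x)-a|\,du.$$
The function $F$ is 1-Lipschitz. For $1\le t\le2$ we have $[t,t+15]\supset[2,16]$, and Jensen's inequality gives
$$P_tF(x)\ge\omega(\varphi,1,x). \tag{1A}$$

**Lemma 2.** *Let $Z,Z'$ be square integrable, $h(Z)>-\infty$, $t\ge1$, and*
$$a=E\,\mathrm{KL}\big(\mathcal L(Z'\mid Z)\,\|\,N(Z,tI)\big)<\infty.$$
*Then $b=a+h(Z')-h(Z)$ is nonnegative, and $EF(Z)^2\le C(a+b+1)$.*

**Proof.** We have $a=\frac n2\log(2\pi t)+E\|Z'-Z\|^2/(2t)-h(Z'\mid Z)$. Exchanging $Z$ and $Z'$ in this formula shows that
$$b=E\,\mathrm{KL}\big(\mathcal L(Z\mid Z')\,\|\,N(Z',tI)\big)\ge0.$$

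For $0<v<1$, let $Z_v$ be the position at time $v$ of a Brownian bridge of duration $t$ from $Z$ to $Z'$. Given $Z$, the pair $(Z_v,Z')$ has mean relative entropy $a$ with respect to Brownian motion started at $Z$. Given $Z'$, the pair $(Z_v,Z)$ has mean relative entropy $b$ with respect to Brownian motion run backwards from $Z'$. The chain rule and convexity yield
$$E\,\mathrm{KL}(\mathcal L(Z_v\mid Z)\|N(Z,vI))\le a,\qquad E\,\mathrm{KL}(\mathcal L(Z\mid Z_v)\|N(Z_v,vI))\le b.$$

For a 1-Lipschitz function $\tilde\varphi$, write
$$P_{2v}\tilde\varphi(Z)-\tilde\varphi(Z)=[P_{2v}\tilde\varphi(Z)-P_v\tilde\varphi(Z_v)]+[P_v\tilde\varphi(Z_v)-\tilde\varphi(Z)].$$
By (F1) and (F2), the two brackets have second moments at most $4v(a+1)$ and $4v(b+1)$.

For $0<u\le15$, take $v=u/16$ and $\tilde\varphi=\frac18\sum_{i=0}^7P_{2iv}\varphi$. Then $P_u\varphi-\varphi=8(P_{2v}\tilde\varphi-\tilde\varphi)$. Integration in $u$ completes the proof. □

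In the next two lemmas, $X$ is square integrable, $\xi\sim\gamma$ is independent of $X$, and $\tau$ is any real random variable with $E\tau^4<\infty$. It may depend on both $X$ and $\xi$. Put
$$t=E\tau^2,\qquad\alpha=E(\min(1,\tau^2)\mid X),\qquad\beta=E\Big[\sqrt{\operatorname{Var}(\tau\mid X)}+\sqrt{E(\tau^4\mid X)}\Big].$$
Let $U$ be uniform on $[0,1)$, $V$ standard exponential and $G\sim\gamma$. They are independent of each other and of $(X,\xi,\tau)$. Set $S=1+U+V$.

**Lemma 3.** *On an extension of the probability space there are $S'$, $G_1$, an integer variable $J\ge0$ and vectors $\delta,\zeta$ such that, with $Y=X+\sqrt{S'}G_1$ and $B=\{J\ge1\}$:*

*(a) $(X,S',G_1)$ has the law of $(X,S,G)$, and $X+\tau\xi+\sqrt SG=Y+\delta+\sqrt J\zeta$;*

*(b) $EJ=t$, $P(B\mid X)=\alpha$, and $P(B\mid X,S',G_1)\ge\alpha/2$;*

*(c) $E[1_B\mathrm{KL}(\mathcal L(\zeta\mid Y,J)\|\gamma)]\le3\Lambda(t)$ and $E[1_B\|\delta\|^2]\le C\Lambda(t)$;*

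*(d) $E(1_{B^c}\|\delta\|^2\mid X)\le C\alpha$ and $E[1_{B^c}\|\delta\|]\le C\beta$.*

**Proof.** *Construction.* Set
$$J=\lfloor U+\tau^2\rfloor,\qquad U'=U+\tau^2-J,\qquad S'=1+U'+V.$$
The variable $U'$ is uniform and independent of $(X,\xi,\tau,V,G)$. Also $J=\lceil\tau^2-U'\rceil$, $B=\{U'<\tau^2\}$, $EJ=t$ and $S+\tau^2=S'+J$. Define
$$\zeta_0=\frac{\tau\xi+\sqrt SG}{\sqrt{S'+J}}=r\xi+\sqrt{1-r^2}\,G,\qquad r=\frac{\tau}{\sqrt{S'+J}}.$$
Let $\mathcal G=\sigma(X,U',V,J)$ and $\ell=\mathrm{KL}(\mathcal L(\zeta_0\mid\mathcal G)\|\gamma)$. With a new independent $G'\sim\gamma$, put
$$\zeta_1=\frac{\sqrt{S'}\zeta_0+\sqrt JG'}{\sqrt{S'+J}},\qquad\zeta=\frac{\sqrt J\zeta_0-\sqrt{S'}G'}{\sqrt{S'+J}}.$$
This transformation is orthogonal. Hence, given $\mathcal G$, the pair $(\zeta_1,\zeta)$ has relative entropy $\ell$ with respect to $\gamma\otimes\gamma$.

By (F3), we can generate $G_1$ from $(\mathcal G,\zeta_1)$ and fresh randomness so that $G_1\sim\gamma$ is independent of $\mathcal G$ and $E(\|\zeta_1-G_1\|^2\mid\mathcal G)\le2\ell$. Put $\delta=\sqrt{S'}(\zeta_1-G_1)$. Then (a) holds. The chain rule and convexity give
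$$E(\|\delta\|^2\mid\mathcal G)\le2(2+V)\ell,\qquad E[1_B\mathrm{KL}(\mathcal L(\zeta\mid Y,J)\|\gamma)]\le E[1_B\ell]. \tag{2A}$$

Given $S'$, the variable $U'$ has density proportional to $e^u$ on $[0,\min(1,S'-1)]$. This density is at least $1/2$ there. Thus $P(B\mid X,\tau,S')\ge\frac12\min(1,\tau^2)$. Since $G_1$ is independent of $\mathcal G$, (b) follows.

*Estimate of $\ell$.* Condition on $(X,U',V)$. This leaves the conditional law of $(\xi,\tau,G)$ given $X$ unchanged. Let $A_j=\{J=j\}$ and $\pi_j=P(A_j\mid X,U')$.

Expand $\theta\in L^2(\gamma)$ into Hermite components $\theta_i$ of degree $i$. Mehler's formula states that $E_G\theta(r\xi+\sqrt{1-r^2}G)=\sum_ir^i\theta_i(\xi)$. Hence
$$E(\theta(\zeta_0)\mid A_j)-\int\theta\,d\gamma=\frac1{\pi_j}\sum_{i\ge1}\operatorname{Cov}\big(r^i1_{A_j},\theta_i(\xi)\big).$$
The Cauchy–Schwarz inequality now bounds the $\chi^2$-divergence, and (F2) gives, on $A_j$,
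$$\ell\le\log\Big(1+\pi_j^{-2}\sum_{i\ge1}\operatorname{Var}(r^i1_{A_j})\Big). \tag{3A}$$
On $A_j$ we have $\sum_{i\ge1}r^{2i}=\tau^2/S\le\tau^2<j+1$. Therefore
$$\ell\le\log\frac{J+2}{\pi_J}. \tag{4A}$$
The right side is independent of $V$. Its expectation over $B$ is at most $2E\log(1+J)+H(J)\le3\Lambda(t)$. Together with (2A), this proves (c).

*The event $A_0=B^c$.* If $\pi_0<1/2$, then (4A) shows that both $\pi_0\ell$ and $\pi_0\sqrt\ell$ are at most $1\le2(1-\pi_0)$. The mean of $1-\pi_0$ over $U'$ is $\alpha$, and $E\alpha\le\beta$. So this case contributes as required in (d).

Suppose $\pi_0\ge1/2$. Then (3A) gives $\ell\le4E(\tau^21_{A_0})\le4\alpha$, which proves the first part of (d).

For the second part, note that on $A_0$ we have $r=\tau/\sqrt{S'}$ and $r^2\le1/2$. Thus $\sum_{i\ge2}r^{2i}\le2\tau^4$. Also $E(\tau^21_B)\le E\tau^4/U'$. Writing $\tau1_{A_0}=\tau-\tau1_B$ in (3A), we obtain
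$$\sqrt\ell\le2\sqrt{\operatorname{Var}(\tau\mid X)}+2\big(U'^{-1/2}+\sqrt2\big)\sqrt{E(\tau^4\mid X)}.$$
Insert this into (2A) and integrate over $U'$, $V$ and $X$. □

We now introduce a regularized entropy. For $1\le L\le\infty$, let $\phi(y)=\|y\|^2/2$ if $\|y\|\le L$, and $\phi(y)=L\|y\|-L^2/2$ otherwise. Its gradient is 1-Lipschitz and has norm $\min(\|y\|,L)$. Define
$$\Phi(X)=\sup\{h(Z)-E\phi(Y-Z)\}.$$
The supremum is over all pairs $(Y,Z)$ in which $Y$ has the law of $X+\sqrt SG$, and $Z$ is square integrable with finite entropy.

For a nonrandom point $x$,
$$0\le\Phi(X)\le n\log\big(C(n+E\|X-x\|)\big). \tag{5A}$$
For the lower bound, take $Z=Y$. For the upper bound, put $R=n+E\|X-x\|$ and compare the law of $Z$ with the density $(2R)^{-n}e^{-\|z-x\|_1/R}$. Since $E\|Y-x\|\le2R$, this gives $h(Z)\le n\log2R+2\sqrt n+E\|Y-Z\|$. It remains to use $\phi(y)\ge\|y\|-1/2$.

**Lemma 4.** *For every 1-Lipschitz $\varphi$,*
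$$c\,E\big[\alpha\min(\omega(\varphi,1,X),L)^2\big]\le\Phi(X+\tau\xi)-\Phi(X)+C\Lambda(t)+C\min(1,L\beta).$$
*The last minimum is read as $1$ when $L=\infty$.*

**Proof.** Take any pair admissible for $\Phi(X)$. Realize it with the vector $Y$ of Lemma 3, generating $Z$ from $Y$ and fresh randomness. Put
$$v=\nabla\phi(Y-Z),\qquad W=E[1_B\|v\|^2],$$
$$Y'=Y+\delta+\sqrt J\zeta,\qquad Z'=Z+\sqrt J\zeta+\tfrac18v1_B.$$
We use $(Y',Z')$ as a competitor for $\Phi(X+\tau\xi)$. Note that $E\alpha=P(B)\le\min(1,t)\le2\Lambda(t)$.

*Entropy.* For each $j\ge1$, apply Lemma 2 conditionally on $J=j$, with variance $j$. Let $a$ and $b$ be the sums of the resulting quantities, weighted by $P(J=j)$. Lemma 3(c), (F3) and convexity give $a\le6\Lambda(t)+W/64$. Since $Z'=Z$ on $B^c$,
$$h(Z')\ge h(Z'\mid J)=h(Z\mid J)+b-a\ge h(Z)+b-\tfrac1{64}W-7\Lambda(t). \tag{6A}$$
Lemma 2 also gives
$$E[1_BF(Z)^2]\le C(b+W+\Lambda(t)). \tag{7A}$$

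*Distance.* We have $Y'-Z'=Y-Z-\frac18v1_B+\delta$. Smoothness of $\phi$ gives
$$E\phi(Y'-Z')\le E\phi(Y-Z)-\tfrac18W+\tfrac1{64}W+E\|v\|\|\delta\|+E\|\delta\|^2.$$
The last term is at most $C\Lambda(t)$. On $B$, the mixed term contributes at most $W/32+C\Lambda(t)$.

On $B^c$, the mixed term is at most $CL\beta$, by Lemma 3(d). It is also at most
$$\tfrac1{64}E[\alpha\|v\|^2]+16E[1_{B^c}\|\delta\|^2/\alpha]\le\tfrac1{32}W+C,$$
by Lemma 3(b) and (d), with the convention $0/0=0$.

Combining these estimates with (6A), we get
$$b+\tfrac1{32}W\le\Phi(X+\tau\xi)-[h(Z)-E\phi(Y-Z)]+C\Lambda(t)+C\min(1,L\beta). \tag{8A}$$

*Return to $X$.* We have $\min(F(Y),L)\le F(Z)+\|v\|$. Lemma 3(b) and (7A) therefore imply
$$E[\alpha\min(F(Y),L)^2]\le C(b+W+\Lambda(t)).$$
The event $\{S'\le2\}$ has probability $1/e$ and is independent of $X$. On this event, given $(X,S')$, the variable $F(Y)$ has mean at least $\omega(\varphi,1,X)$ by (1A), and variance at most $2$ by (F1). Hence, on this event,
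$$\min(\omega(\varphi,1,X),L)^2\le2E\big(\min(F(Y),L)^2\mid X,S'\big)+4.$$
It follows that $E[\alpha\min(\omega(\varphi,1,X),L)^2]\le C(b+W+\Lambda(t))$. Substitute this into (8A) and take the supremum over $(Y,Z)$. □

**Lemma 5.** *Let $f$ be 1-Lipschitz and $D=(P_{\sigma^2}f-f)/\sigma$. Put $s_j=2^{-j}\sigma$, $\omega_0(x)=\omega(f,\sigma,x)$, and $\omega_j(x)=\omega(\sigma D/2,s_j,x)$ for $j\ge1$. For every $x$ there is $j\ge0$ such that*
$$\omega_j(x)\ge2^{j/2}|D(x)|/120.$$

**Proof.** The function $\varphi=\sigma D/2$ is 1-Lipschitz. Let $a_j=\frac12\int_2^4P_{us_j^2}\varphi(x)\,du$, so that $a_j\to\varphi(x)$. For $j\ge1$ we have $a_{j-1}=\frac18\int_8^{16}P_{us_j^2}\varphi(x)\,du$, and hence $|a_j-a_{j-1}|\le15s_j\omega_j$. Similarly,
$$|a_0|=\frac14\Big|\int_2^4\big(P_{(u+1)\sigma^2}f(x)-P_{u\sigma^2}f(x)\big)du\Big|\le15\sigma\omega_0.$$
Thus $|D|\le30\sum_{j\ge0}2^{-j}\omega_j$. The claim follows because $\sum_{j\ge0}2^{-j/2}<4$. □

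**Proof of Theorem 1.** *Reductions.* Replacing $K$ by $MK$ changes the right side of (4) by a factor depending only on $M$, and preserves the condition on $N$. After rescaling $f_k$, $q_k$ and $\rho$, we may therefore assume $K=M=1$.

Lemma 1 gives $\langle\|g^k\|^2\rangle\le6n^2$, so we may assume $\kappa\le n^{3/2}$. Put
$$\lambda=\max(1,\kappa^{1/3}),\qquad N_0=\lceil\lambda^2n\log3n\rceil.$$
Split the iterations into blocks with lengths in $[N_0,2N_0)$, and condition on the past at the start of each block. This reduces the proof to the case $N_0\le N<2N_0$.

Write $D$ for $D_k(x^k)$, and $\omega_j$ for the quantities of Lemma 5 formed from $f_k$ and evaluated at $x^k$. Let $m^2=1+\langle D^2\rangle$. By Lemma 1, it suffices to show that
$$m^2\le C\big(\lambda^2+\log^+(1/\kappa)\big). \tag{9A}$$

*One scale.* Fix $j$, and put $\nu_j=s_j/\rho=2^{-j}\kappa$. Apply Lemma 4 with $X=x^k/s_j$ and $\tau=-q_k/\nu_j$. As test function take $y\mapsto\varphi(s_jy)/s_j$, where $\varphi$ is the function defining $\omega_j$. Condition (C) gives
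$$\langle t\rangle\le\frac{2m^2}{\nu_j^2},\qquad\langle\beta\rangle\le\frac1{\nu_j}+\frac{2m^2}{\nu_j^2}.$$
By Markov's inequality it also gives
$$\alpha\ge\tfrac15\min(1,D^2/\nu_j^2)\quad\text{whenever }|D|\ge4. \tag{10A}$$

The increments of $\Phi$ telescope. Since $E\|x^N-x^0\|\le3N\rho n$ and $N\le Cn^3$, (5A) bounds their average by $C(\lambda^{-2}+\log^+(1/\nu_j))$. Concavity of $\Lambda$ now yields, for every $1\le L\le\infty$,
$$\langle\alpha\min(\omega_j,L)^2\rangle\le C\Big[\Lambda\Big(\frac{2m^2}{\nu_j^2}\Big)+\min\Big(1,\frac L{\nu_j}+\frac{Lm^2}{\nu_j^2}\Big)+\frac1{\lambda^2}+\log^+\frac1{\nu_j}\Big]. \tag{11A}$$

Let $d_0=Q\lambda$, where the absolute constant $Q\ge4$ is chosen below. By Lemma 5, the events
$$E_j=\{|D|\ge d_0,\ \omega_j\ge2^{j/2}|D|/120\},\qquad j\ge0,$$
cover $\{|D|\ge d_0\}$. We split each of them according to whether $|D|\ge\nu_j$.

*Long steps.* Taking $L=\infty$ in (11A) and using (10A), we obtain
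$$\langle D^21_{E_j}1_{\{|D|\ge\nu_j\}}\rangle\le C2^{-j}\big(1+j+\log m+\log^+(1/\kappa)\big).$$
The sum over $j$ is at most $C(1+\log m+\log^+(1/\kappa))$.

*Short steps.* The event $E_j\cap\{|D|<\nu_j\}$ is empty unless $\nu_j>4$. In that case $\kappa=\lambda^3$. There are at most $\log_2\kappa\le C\lambda$ such indices $j$, and for each of them
$$\Lambda(2m^2/\nu_j^2)\le Cm^2\nu_j^{-2}\log\nu_j\le C\lambda m^2\nu_j^{-2}.$$
For $d=2^id_0$ with $i\ge0$, take $L=d$ in (11A). By (10A),
$$\langle D^21_{E_j}1_{\{d\le|D|<\min(2d,\nu_j)\}}\rangle\le C\Big[\frac{\lambda m^2}{d^2}+\frac{m^2}d+\frac{\nu_j}d+\frac{\nu_j^2}{\lambda^2d^2}\Big].$$
The sum over $i$ and the relevant $j$ is at most
$$C\Big[\frac{\lambda^2m^2}{d_0^2}+\frac{\lambda m^2}{d_0}+\frac{\lambda^3}{d_0}+\frac{\lambda^4}{d_0^2}\Big]\le\frac{Cm^2}Q+C\lambda^2.$$

*Conclusion.* Adding the contribution of $\{|D|<d_0\}$, we arrive at
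$$m^2\le(Q^2+C)\lambda^2+C\log^+(1/\kappa)+C\log m+Cm^2/Q.$$
Choose $Q$ so that the last term is at most $m^2/4$. Also $C\log m\le m^2/4+C'$ for an absolute constant $C'$. Since $m$ is finite, (9A) follows. □

**Proof of Theorem 2.** Put $\bar f=P_{\sigma^2}f$. Then $E(g^k\mid x^k)=\nabla\bar f(x^k)$ and $|\bar f-f|\le K\sigma\sqrt n$. Theorem 1, applied conditionally on the functions $f_k$ with $\kappa=1$, gives $\langle\|g^k\|^2\rangle\le CnK^2$.

(i) With $y=x+\sigma\xi$,
$$\nabla\bar f(x)\cdot(x-x^*)=E[\nabla f(y)\cdot(y-x^*-\sigma\xi)]\ge w(x)-2K\sigma\sqrt n.$$
Expanding $\|x^{k+1}-x^*\|^2$ and summing over $k$, we get
$$\langle w(x^k)\rangle\le\frac{R^2}{2\rho N}+C\rho nK^2+2\rho K^2\sqrt n.$$
The stated value of $\rho$ gives the claim.

(ii) Let $\hat x$ attain the minimum defining $\hat f(x)$, so that $\nabla\hat f(x)=2\eta(x-\hat x)$. The function $\bar f+\frac\eta2\|\cdot\|^2$ is convex, and $f(x)-f(\hat x)\ge\eta\|x-\hat x\|^2$. Hence
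$$\nabla\bar f(x)\cdot(x-\hat x)\ge\tfrac\eta2\|x-\hat x\|^2-2K\sigma\sqrt n.$$
Also $\hat f(x-\rho g)\le\hat f(x)-2\eta\rho\,g\cdot(x-\hat x)+\eta\rho^2\|g\|^2$. Taking expectations and summing gives
$$\tfrac\rho4\langle\|\nabla\hat f(x^k)\|^2\rangle\le\Delta/N+C\eta\rho^2nK^2.$$
Again, substitute $\rho$. □

**Proof of Theorem 3.** By scaling, assume $K=\sigma=1$, so that $\rho=1/\kappa$. Part (i) is the identity $E[(\xi\cdot e_1)^2\|\xi\|^2]=n+2$.

(ii) Let $\mathcal V=\langle\|g^k\|^2\rangle$ and $\bar f=P_1f$. Convexity gives $x\cdot\nabla\bar f(x)\ge\bar f(x)-\bar f(0)\ge\|x\|-\sqrt n$. Expanding $E\|x^N\|^2\ge0$, we find
$$\langle\|x^k\|\rangle\le\sqrt n+\mathcal V/(2\kappa).$$
The event $\{x\cdot\xi\ge0,\ \|\xi\|^2\ge n/2\}$ has probability bounded below by an absolute constant. On this event,
$$\|x+\xi\|-\|x\|\ge\frac{\|\xi\|^2}{2\|x\|+\|\xi\|}\ge\frac{cn}{\|x\|+\sqrt n}.$$
Jensen's inequality then gives
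$$\mathcal V\ge\frac{cn^3}{(\sqrt n+\mathcal V/\kappa)^2}.$$
If $\mathcal V/\kappa\le\sqrt n$, this yields $\mathcal V\ge cn^2$. Otherwise it yields $\mathcal V^3\ge cn^3\kappa^2$.

(iii) Here $D(x)=(1-e^{-1/2})\,l^{-1/2}\sum_{i\le l}\cos x_i$. Let $z$ be the next iterate computed without error, and let $\xi$ be the current perturbation, with coordinates $\xi^{(i)}$. The admissible errors can move $z$ to any point $z+t\xi$ with $|t|\le T=\kappa^{-1/2}$. Choose the smallest $t$ that maximizes $\sum_{i\le l}\cos(z_i+t\xi^{(i)})$.

We estimate this maximum by the product argument of Bohr and Jessen (1932). By a union bound, with probability at least $1/2$,
$$\Big|\sum_{i\le l}a_i\xi^{(i)}\Big|\ge\tfrac12\,5^{-l}\quad\text{for all nonzero }a\in\{-2,\ldots,2\}^l.$$
On this event, consider the nonnegative weight
$$w(t)=\prod_{i\le l}\big(1+\cos(z_i+t\xi^{(i)})\big).$$
The trigonometric polynomials $w(t)$ and $w(t)\cos(z_i+t\xi^{(i)})$ have constant terms $1$ and $1/2$, respectively. In each of them, the absolute values of the coefficients sum to at most $2^l$. Their means over $[-T,T]$ therefore differ from the constant terms by at most $2\cdot10^l/T\le1/5$, whatever $z$ is.

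The $w$-weighted mean of $\sum_{i\le l}\cos(z_i+t\xi^{(i)})$ is thus at least $l/4$, and so is its maximum. Hence $ED(x^k)^2\ge cl$ for every $k\ge1$. Lemma 1 with $M=3$ completes the proof. □
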